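# Correcting Sampling Bias by Counting Collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler that is meant to be uniform on $N$ individuals may in fact return each of them with an unknown probability between $(1-\gamma)/N$ and $(1+\gamma)/N$. Eden, Houen, Narayanan, Rosenbaum and Tětek showed that $o(N)$ draws suffice to estimate a population mean with bias $o(\gamma)$. They asked whether $o(N)$ draws also suffice to produce a *sample* with bias $o(\gamma)$.

We answer this question in two settings. When the individuals hold distinct values, the answer is no: as $\gamma\to0$, an expected $(1\pm o(1))N$ draws are necessary and sufficient. When they hold $K$ different values, with $K$ large, any fixed improvement on a raw draw costs $\Omega(\sqrt{NK})$ draws, and $O(\sqrt{NK})$ draws reduce the total variation error to order $\gamma^2$. We also find, in closed form and for every $\gamma$, the accuracies at which the sample complexity jumps for learning the population distribution and for estimating its mean. For the mean, this improves the known exponents and closes the gaps between the known upper and lower bounds.

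## 1 Introduction

Imagine that you want to study the accounts on a social network, and you can reach them only through a random walk. The walk is designed to end at a uniformly random account, but it has not quite mixed. Some accounts come up a little too often and others too rarely, and you do not know which. Averaging more draws only brings you closer to a biased answer.

Now suppose that you keep track of account names. After about $\sqrt N$ draws, some accounts appear twice, and these collisions favor the over-sampled accounts. Eden et al. [5] showed that collisions can cancel most of the bias in an average, long before most of the population has been seen.

Often you need more than an average. A learning algorithm, for instance, expects examples from the right distribution. Eden et al. therefore posed an open problem [5, Section 1.1]: can one use a sublinear number of draws "from a distribution pointwise $\gamma$-close to uniform and simulate a sample with bias $o(\gamma)$"? We settle this problem, and we determine how much bias can be removed in learning and in mean estimation.

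### 1.1 Problem Statement

Individual $i\in[N]$ holds an unknown value $x_i\in[0,1]$. There are at most $K\le N$ different values. Let $p$ be the distribution of the value of a uniformly random individual, and let $\mu$ be its mean.

A draw returns a pair $(i,x_i)$ with probability $t_i/N$, independently of other draws. The rates $t_i$ are unknown, may depend on the values, and satisfy
$$t_i\in J:=[1-\gamma,1+\gamma],\qquad \frac1N\sum_i t_i=1 .$$
The parameters $N$, $K$ and $\gamma\in(0,1)$ are known. We consider three kinds of randomized algorithms.

- A **corrector** outputs one value. Its error is the total variation distance between the law of its output and $p$.
- A **learner** outputs a distribution $\hat p$. Its error is $\mathbb E\,d_{TV}(\hat p,p)$.
- A **mean estimator** outputs $\hat\mu$. It has accuracy $\epsilon$ if $|\hat\mu-\mu|\le\epsilon$ with probability at least $2/3$.

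Let $\mathrm{Cor}(\epsilon)$, $\mathrm{Learn}(\epsilon)$ and $\mathrm{Mean}(\epsilon)$ be the smallest fixed numbers of draws that achieve $\epsilon$ on every instance.

A corrector must output a value, since a bare index could be generated without any draws. It has *pointwise bias* $b$ if it outputs each value $v$ with probability within $(1\pm b)p(v)$. This implies error at most $b/2$, so our lower bounds apply to pointwise bias as well. A raw draw has pointwise bias $\gamma$ and worst-case error $\gamma/2$.

**Example 1.1 (Why correcting is harder than estimating).** Single draws see individual $i$ with weight $t_i$, and collisions see it with weight $t_i^2$. The combination $2t_i-t_i^2=1-(1-t_i)^2$ is within $\gamma^2$ of one. An estimator can simply subtract the collisions. A corrector cannot use negative probabilities, so it can only subtract from the mass that other draws have given to the same value.

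### 1.2 Summary of Results

Let $T_j$ be the Chebyshev polynomial, defined by $T_j(\cos\phi)=\cos j\phi$, so that $T_{-1}=T_1$. Put
$$\rho=\frac{\gamma}{1+\sqrt{1-\gamma^2}},\qquad h_j=T_j(1/\gamma)=\frac{\rho^{-j}+\rho^j}{2},\qquad m_k(K)=K^{1/k}N^{1-1/k}.$$
Our results involve two sequences that decrease strictly to zero:
$$\delta_k=\frac{\gamma}{2}\rho^{k-1}=\frac{\rho^k}{1+\rho^2},\qquad
\varepsilon_k=\frac{\gamma}{2\left(h_{k-1}+\sqrt{h_{k-1}^2-1+\gamma^2}\right)}\qquad(k\ge1).$$

**The values are distinct.** In Section 3 we show that reducing the bias from $\gamma$ to $b$ takes $(1-b/\gamma)N$ expected draws, up to a factor $1+O(\gamma)$ for small $\gamma$ and a lower-order term. This holds even with adaptive stopping, and it answers the question of [5] in the negative.

**The values repeat.** In Section 4 we let $K\to\infty$. For $\delta_2<\epsilon<\gamma/2$ we prove $\mathrm{Cor}(\epsilon)=\Theta(\sqrt{NK})$. Thus sublinear correction at this accuracy is possible exactly when $K=o(N)$. For learning we obtain the whole staircase:
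$$\delta_k<\epsilon<\delta_{k-1}\quad\Longrightarrow\quad \mathrm{Learn}(\epsilon)=\Theta\big(K^{1/k}N^{1-1/k}\big).$$
Under a mild restriction on $K$, correcting costs as much as learning when $k$ is even. When $k$ is odd, it can be polynomially cheaper.

**Only the mean is needed.** In Section 5 we prove
$$\varepsilon_k<\epsilon<\varepsilon_{k-1}\quad\Longrightarrow\quad \mathrm{Mean}(\epsilon)=\Theta\big(N^{1-1/k}\big).$$
For example, when $\gamma=1/2$ and $\epsilon=0.01$, the bound of [5] is $O(N^{6/7})$, while the true complexity is $\Theta(N^{3/4})$.

## 2 Related Literature

**Bias reduction.** The closest work is that of Eden et al. [5], who extend the Hansen–Hurwitz estimator [8] using the collision statistics that we also use. For binary values they reach accuracy $\epsilon$ with $O(N^{1-1/k}\epsilon^{-2/k})$ draws, where $k=\lceil\log\epsilon/\log\gamma\rceil$. They also show that accuracy $c_k\gamma^k$ needs $\Omega(N^{1-1/(k+1)})$ draws, for some constant $c_k<1$.

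Those bounds meet only for small $\gamma$, and only on part of the range of $\epsilon$. We locate every transition for every $\gamma$. Unlike [5], we consider only a uniform target.

**Sampling correctors.** Canonne, Gouleakis and Rubinfeld [3] introduced sampling correctors, which repair a distribution using a known property such as monotonicity. In the question of [5], the known property concerns the individuals, while the distribution of their values is arbitrary.

**Polynomial methods.** Using repeated captures to account for unequal capture rates is classical [4]. Moment-matching lower bounds were developed by Raskhodnikova et al. [9] and Valiant [11]. Wu and Yang [12] used Chebyshev polynomials to estimate support size. Eden et al. [6] did so when the probabilities are known up to a constant factor. The weighted polynomials below are classical Bernstein–Szegő polynomials [1, 10].

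Our contribution on this side is to choose the weights that give exact thresholds under the constraint $\sum_i t_i=N$. Lower bounds for correctors also need more than moment matching, because a corrector may concentrate on the few values about which it happens to know the most.

**Bounded selection bias.** Aronow and Lee [2] bound a mean when the selection probabilities are unknown but bounded. Guo, Kong and Liu [7] find the asymptotic minimax error for anonymous ratings with bounded participation rates. Their worst case is a pair of mirror-image populations supported on the two extreme ratings. Our lower bound for the mean uses a pair of the same form. Since our individuals can be recognized when drawn again, the pair must also agree on its collision frequencies.

## 3 Sample Correction with Distinct Values

In this section $K=N$. A corrector makes at least one draw and may decide adaptively when to stop.

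**Definition 3.1 (Pick-and-Wait Corrector).** Fix $b\in[0,\gamma]$. With probability $b/\gamma$, output the first value drawn. Otherwise, choose an index uniformly from $[N]$, draw until it appears, and output its value.

This simple method is almost exactly optimal.

**Theorem 3.2.** *The Pick-and-Wait Corrector has pointwise bias $b$, and its expected number of draws is at most*
$$1+\Big(1-\frac b\gamma\Big)\frac{N}{1-\gamma^2}.$$
*Conversely, let $N$ be even. If a corrector has error at most $b/2$ and makes at most $m$ expected draws on every instance, then*
$$(1+\gamma)m+\sqrt m\ \ge\ \Big(1-\frac b\gamma\Big)N .$$

Hence $o(N)$ draws cannot remove even one percent of the bias. The theorem allows $\gamma$ and $b$ to depend on $N$.

**Proof Sketch.** Complete proofs of all results are in Appendix A. Give a random half of the population rate $1+\gamma$, and give the rest rate $1-\gamma$. The output individual has been seen at least once, which is evidence that it lies in the over-sampled half. We measure this evidence by exchanging its rate with that of each other individual. It is offset only after the opposite half has been drawn about once per member.

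## 4 Sample Correction with Repeated Values

From now on, $\gamma$, $k$ and $\epsilon$ are fixed, and constants may depend on them. Algorithms make a fixed number $m\ge k$ of draws.

Let $Y_i$ be the number of times individual $i$ is drawn. For $w\in\mathbb R^N$, define the collision statistic
$$U_j(w)=\frac{N^{j-1}}{\binom mj}\sum_i w_i\binom{Y_i}{j},\qquad\text{so that}\qquad \mathbb E\,U_j(w)=\frac1N\sum_i w_it_i^j .$$
Write $\mathbf 1_v$ for the indicator of $\{i:x_i=v\}$, and put $\Delta_k=1/m+N^{k-1}/m^k$.

With $z=(1-t)/\gamma$, define two polynomials in $t$:
$$G_\alpha(t)=\frac{T_k(z)+2\alpha T_{k-1}(z)+\alpha^2T_{k-2}(z)}{1+\alpha^2},\qquad W_\alpha(t)=1+\frac{2\alpha z}{1+\alpha^2}.$$
We will see that $|G_\alpha|\le W_\alpha$ on $J$, and that $W_\alpha$ averages to one over every population.

**Definition 4.1 (Collision-Weighted Corrector, CWC).** Write $G_\rho(t)=\sum_{j=0}^k g_jt^j$. For $\theta\in[-1,1]$, define coefficients $a_j(\theta)$ by
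$$R_\theta(t)=\frac{G_\rho(t)-\theta W_\rho(t)}{G_\rho(0)-\theta W_\rho(0)}=1-\sum_{j=1}^k a_j(\theta)t^j .$$

1. Let $\hat\theta$ be $g_0+\sum_{j=1}^kg_jU_j(\mathbf 1)$, clipped to $[-1,1]$.
2. Give each value $v$ the score $S(v)=\sum_{j=1}^k a_j(\hat\theta)U_j(\mathbf 1_v)$. Unseen values have score zero.
3. Let $\hat p$ be proportional to the positive part of $S$, or arbitrary if no score is positive. Output a draw from $\hat p$.

### 4.1 Error of CWC

**Theorem 4.2.** *On every instance, $\mathbb E\,d_{TV}(\hat p,p)\le\delta_k+O(\sqrt{K\Delta_k})$. The same bound therefore holds for the error of CWC as a corrector.*

**Proof Sketch.** Let $\theta$ be the population average of $G_\rho$. Then the weights $1-R_\theta(t_i)$ average to exactly one. The inequality $|G_\rho|\le W_\rho$ shows that their average distance from one is at most $2\delta_k$. What remains is the noise in the collision counts.

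### 4.2 Optimality of CWC

**Theorem 4.3 (Lower Bound of the Error).** *Let $K\to\infty$ and $m=o(m_{k+1}(K))$. Then every learner has worst-case error at least $\delta_k-o(1)$. So does every corrector, provided that one of the following holds:*

1. *$k=1$;*
2. *$k$ is odd and $m\log K=o(N)$;*
3. *$m=o(m_{k+1}(1))$.*

**Proof Sketch.** We use two types of values. A "plus" value is held by more people than a "minus" value, but the two have the same collision frequencies up to order $k$. Plus values make up half of the population and only a fraction $1/2-\delta_k$ of all values. An algorithm that cannot recognize them gives them too little mass.

A corrector could still try to exploit the rare values that show a collision of higher order. When $k$ is odd, every such collision is evidence for the minus type, so it does not help to find a plus value.

**Corollary 4.4.** *Let $k\ge2$, $\delta_k<\epsilon<\delta_{k-1}$ and $K\to\infty$. Then $\mathrm{Learn}(\epsilon)=\Theta(m_k(K))$. Also $\mathrm{Cor}(\epsilon)=\Theta(m_k(K))$ if $k=2$, or if $k$ is even and $K\le N/(\log N)^k$.*

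### 4.3 Correcting can be cheaper than learning

The role of parity is real. When $k$ is odd, $k$-fold collisions receive a positive weight. A corrector then needs to see them somewhere in the population, rather than within each value.

**Proposition 4.5.** *Let $k\ge3$ be odd. There is a corrector with error at most*
$$(k+2)\gamma^k+O\big(\sqrt{K\Delta_{k-1}}+\sqrt{\Delta_k}\big).$$
*Consequently, if $(k+2)\gamma^k<\epsilon<\delta_{k-1}$, $K\to\infty$ and $K\le N/(\log N)^k$, then*
$$\mathrm{Cor}(\epsilon)=\Theta\big(m_{k-1}(K)+m_k(1)\big).$$

This range of $\epsilon$ is nonempty for small $\gamma$. For example, take $\gamma=0.01$, $\epsilon=10^{-5}$ and $K=\sqrt N$. Correcting takes $\Theta(N^{3/4})$ draws, whereas learning takes $\Theta(N^{5/6})$.

## 5 Mean Estimation

The weights of a mean estimator need not sum to one. This freedom leads to slightly smaller thresholds.

**Definition 5.1 (Collision-Weighted Estimator, CWE).** Let $\Lambda$ be the largest eigenvalue of
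$$H=\begin{pmatrix}h_k&h_{k-1}\\ h_{k-1}&h_{k-2}\end{pmatrix},$$
with eigenvector $(1,\alpha)$. Then $G_\alpha(0)=\Lambda$, so we can write $G_\alpha(t)/\Lambda=1-\sum_{j=1}^ka_jt^j$. The estimator outputs
$$\hat\mu=\frac12+\sum_{j=1}^k a_j\,U_j\big(x-\tfrac12\mathbf 1\big).$$

**Theorem 5.2.** *CWE has bias at most $\varepsilon_k$ and variance $O(\Delta_k)$. No estimator with $o(N^{1-1/(k+1)})$ draws has accuracy $\epsilon<\varepsilon_k$ on all instances, even for values in $\{0,1\}$. Hence $\mathrm{Mean}(\epsilon)=O(1)$ for $\epsilon>\varepsilon_1$, and*
$$\mathrm{Mean}(\epsilon)=\Theta(N^{1-1/k})\qquad\text{for }k\ge2\text{ and }\varepsilon_k<\epsilon<\varepsilon_{k-1}.$$

**Proof Sketch.** The bias is at most half the population average of $W_\alpha/\Lambda$, which is $1/(2\Lambda)=\varepsilon_k$. For the lower bound, place the rates at the $k+1$ points where $G_\alpha=\pm W_\alpha$. Assign the values $0$ and $1$ to these points alternately. Exchanging $0$ and $1$ moves the mean by $2\varepsilon_k$ and preserves all collision frequencies up to order $k$.

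Table 1 evaluates the thresholds.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\gamma^k$, the threshold in [5, Corollary 8] | 0.5 | 0.25 | 0.125 | 0.0625 |
| $\varepsilon_k$ (mean estimation) | 0.16667 | 0.06574 | 0.01793 | 0.00481 |
| $\delta_k$ (learning) | 0.25 | 0.06699 | 0.01795 | 0.00481 |

*Table 1: Thresholds for $\gamma=1/2$.*

## 6 Conclusion

Collisions can repair a biased sampler at sublinear cost only when values repeat. With distinct values, waiting for a randomly chosen individual is essentially optimal. With $K$ values, the first improvement costs $\Theta(\sqrt{NK})$ draws. For learning and mean estimation, we determined the order of the sample complexity at every fixed accuracy other than the thresholds themselves.

Two finer questions about correctors remain. We have not determined the complexity for odd $k\ge3$ when $\delta_k<\epsilon\le\min\{(k+2)\gamma^k,\delta_{k-1}\}$. For $k\ge4$, our matching bounds also exclude $K$ within a polylogarithmic factor of $N$. Extending the exact thresholds to nonuniform targets is another natural direction.

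## A Omitted Proofs

### A.1 Distinct values

**Proof of Theorem 3.2.** The corrector outputs individual $i$ with probability $\big(1+\frac b\gamma(t_i-1)\big)/N$, so its pointwise bias is $b$. Waiting for a uniform index takes $\sum_i1/t_i$ expected draws. On $J$ we have $1/t\le(2-t)/(1-\gamma^2)$, so this sum is at most $N/(1-\gamma^2)$.

For the lower bound, choose the values independently and uniformly from $[0,1]$. Independently, choose $s\in\{\pm1\}^N$ uniformly subject to $\sum_is_i=0$, and put $t_i=1+\gamma s_i$. Let $I_1,\dots,I_\tau$ be the indices drawn, and let $Y_i$ be their counts.

Let $O$ be the owner of the output value if that value was observed, and let $O=I_1$ otherwise. In both cases $Y_O\ge1$. An unobserved output belongs to the population with probability zero. The error guarantee, applied to the set $\{x_i:s_i=-1\}$, thus gives $\Pr[s_O=-1]\ge(1-b)/2$. That is,
$$\mathbb E\,s_O\le b. \tag{1}$$

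Let $\mathcal F$ consist of all the values, the corrector's random seed, and $I_1,\dots,I_\tau$. Put $\beta=\operatorname{artanh}\gamma$. The stopping rule contributes no factor depending on $s$ to the likelihood. So the posterior on balanced sign vectors is proportional to $\prod_i(1+\gamma s_i)^{Y_i}$, and hence to $\exp(\beta\sum_is_iY_i)$. Exchanging coordinates $i$ and $j$ gives
$$\mathbb E[s_i-s_j\mid\mathcal F]=2\tanh\big(\beta(Y_i-Y_j)\big)\Pr[s_i\ne s_j\mid\mathcal F]. \tag{2}$$

Since $Y_O\ge1$, we have
$$\tanh\big(\beta(Y_O-Y_j)\big)\ge\tanh\big(\beta(1-Y_j)\big)\ge\gamma(1-Y_j).$$
The last step is an equality for $Y_j=0$. For $Y_j\ge1$ it follows from subadditivity of $\tanh$ on $[0,\infty)$.

Take $i=O$ in (2), sum over $j$, and use $\sum_js_j=0$. With $\Sigma=\sum_{r\le\tau}s_{I_r}$, this gives
$$N\,\mathbb E\,s_O\ \ge\ 2\gamma\,\mathbb E\sum_{j:\,s_j\ne s_O}(1-Y_j)\ =\ \gamma\big(N-\mathbb E[\tau-s_O\Sigma]\big).$$
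Given the instance, the signs $s_{I_r}$ are independent, with mean $\gamma$ and variance at most one. Wald's second identity gives $\mathbb E(\Sigma-\gamma\tau)^2\le m$, so $\mathbb E|\Sigma|\le\gamma m+\sqrt m$. Together with (1), we obtain $bN\ge\gamma\big(N-(1+\gamma)m-\sqrt m\big)$. ∎

### A.2 Upper bounds

For a function $f$, write $\langle f\rangle=\frac1N\sum_if(t_i)$. Since $\langle z\rangle=0$, we have $\langle W_\alpha\rangle=1$.

For $t\in J$, put $z=\cos\phi$ with $\phi\in[0,\pi]$. For every real $\alpha$,
$$G_\alpha(t)=\frac{\operatorname{Re}\big[e^{\mathrm ik\phi}(1+\alpha e^{-\mathrm i\phi})^2\big]}{1+\alpha^2},\qquad W_\alpha(t)=\frac{|1+\alpha e^{-\mathrm i\phi}|^2}{1+\alpha^2}. \tag{3}$$
Therefore $|G_\alpha|\le W_\alpha$ on $J$.

**Lemma A.1.** *For $1\le j\le k$, we have $\operatorname{Var}U_j(w)=O\big(\Delta_k\cdot\frac1N\sum_iw_i^2\big)$. Consequently,*
$$\sum_v\mathbb E\big|U_j(\mathbf 1_v)-\mathbb E\,U_j(\mathbf 1_v)\big|=O(\sqrt{K\Delta_k}).$$

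*Proof.* The statistic is an average over $j$-subsets of the draws. Its kernel is $N^{j-1}w_i$ if all $j$ draws equal $i$, and zero if they are not all equal.

Disjoint subsets give independent terms. For subsets sharing $r\ge1$ draws, the covariance is at most
$$N^{2j-2}\sum_iw_i^2(t_i/N)^{2j-r}\le4^jN^{r-1}\cdot\frac1N\sum_iw_i^2 .$$
The fraction of such pairs is at most $\binom jr(j/m)^r$. The sequence $N^{r-1}/m^r$ is geometric, so it is at most $\Delta_k$ for $1\le r\le k$. This proves the variance bound. The consequence follows from $\sum_v\sqrt{p(v)}\le\sqrt K$. ∎

**Proof of Theorem 4.2.** Write $G=G_\rho$, $W=W_\rho$ and $\delta=\delta_k$. Using $\gamma=2\rho/(1+\rho^2)$ and the formula for $h_j$, we get
$$W(0)=2,\qquad G(0)=\frac1{2\delta}+2\delta .$$
The denominator of $R_\theta$ is therefore
$$G(0)-2\theta=\frac{(1-\theta^2)+(2\delta-\theta)^2}{2\delta}. \tag{4}$$
It is positive on $[-1,1]$ because $2\delta<1$. So each $a_j(\cdot)$ is bounded and Lipschitz there.

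Now let $\theta=\langle G\rangle\in[-1,1]$, so that $\langle R_\theta\rangle=0$. For $g\in[-1,1]$ we have $|g-\theta|\le1-\theta g$. Taking $g=G/W$ gives
$$\langle|G-\theta W|\rangle\le\langle W-\theta G\rangle=1-\theta^2 .$$
By (4), $\langle|R_\theta|\rangle\le2\delta$. Hence the vector
$$q(v)=\frac1N\sum_{i:\,x_i=v}\big(1-R_\theta(t_i)\big)=\sum_ja_j(\theta)\,\mathbb E\,U_j(\mathbf 1_v)$$
sums to one and satisfies $\sum_v(q(v)-p(v))_+=\frac12\|q-p\|_1\le\delta$.

Let $e=\|S-q\|_1$. Lemma A.1 gives $\mathbb E|\hat\theta-\theta|=O(\sqrt{\Delta_k})$. Also $\sum_v\mathbb E\,U_j(\mathbf 1_v)\le2^j$. Since the $a_j$ are bounded and Lipschitz, Lemma A.1 then gives $\mathbb E\,e=O(\sqrt{K\Delta_k})$.

If $S_+\ne0$, then
$$d_{TV}(\hat p,p)\le\sum_v\big(\hat p(v)-S_+(v)\big)_++\sum_v\big(S(v)-p(v)\big)_+\le(1-\|S_+\|_1)_++\delta+e\le\delta+2e .$$
If $S_+=0$, then $e\ge1$ and the same bound holds. Taking expectations proves the claim for $\hat p$. The claim for the corrector follows from convexity of $d_{TV}$. ∎

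**Proof of the error bound in Proposition 4.5.** Let $a=(1-\gamma)/(1+\gamma)^k$, so that $0\le1-a\le(k+1)\gamma$. Put
$$P(t)=1-a(1-t)^k-(1-a)(1-t)^{k-1}.$$
On $J$ we have $|1-P|\le(k+2)\gamma^k$, and also $P\ge1-\gamma\ge at^k$. Since $k$ is odd and $P(0)=0$, we can write
$$P(t)=P_0(t)+at^k,\qquad P_0(t)=\sum_{j=1}^{k-1}c_jt^j,\qquad P_0\ge0\text{ on }J .$$

The corrector outputs $v$ with probability proportional to
$$S(v)=\Big(\sum_{j<k}c_jU_j(\mathbf 1_v)\Big)_++a\,U_k(\mathbf 1_v),$$
and outputs an arbitrary value if $S=0$. Normalizing moves $S$ by $|1-\|S\|_1|$ in $\ell_1$. So twice the error is at most
$$\mathbb E\big|1-\|S\|_1\big|+\|\mathbb ES-p\|_1. \tag{5}$$

Define $S'(v)=\frac1N\sum_{i:x_i=v}P_0(t_i)+aU_k(\mathbf 1_v)$. Its first term is nonnegative, so taking a positive part cannot increase the distance to it. Lemma A.1 thus gives $\mathbb E\|S-S'\|_1=O(\sqrt{K\Delta_{k-1}})$.

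Moreover, $\|\mathbb ES'-p\|_1\le(k+2)\gamma^k$, and $\operatorname{Var}\|S'\|_1=a^2\operatorname{Var}U_k(\mathbf 1)=O(\Delta_k)$. Substituting these bounds into (5) proves the claim. ∎

**Proof of the upper bound in Theorem 5.2.** The matrix $H$ has trace $2h_{k-1}/\gamma$ and determinant $\gamma^{-2}-1$. Therefore
$$\Lambda=\frac{h_{k-1}+\sqrt{h_{k-1}^2-1+\gamma^2}}{\gamma}=\frac1{2\varepsilon_k}.$$
The bias is
$$\Big|\frac1N\sum_i\big(x_i-\tfrac12\big)\frac{G_\alpha(t_i)}{\Lambda}\Big|\le\frac{\langle W_\alpha\rangle}{2\Lambda}=\varepsilon_k .$$
Lemma A.1 bounds the variance. By Chebyshev's inequality, a sufficiently large constant multiple of $N^{1-1/k}$ draws gives any fixed accuracy $\epsilon>\varepsilon_k$. ∎

### A.3 Two distributions of rates

For a finite measure $\nu$, write $\nu(f)=\int f\,d\nu$. Given nodes $\xi_0<\dots<\xi_k$ in $J$, let
$$b_j=\prod_{i\ne j}\frac{\xi_i}{\xi_i-\xi_j}.$$
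The sign of $b_j$ is $(-1)^j$. Lagrange interpolation gives $\sum_jb_jf(\xi_j)=f(0)$ for every polynomial $f$ of degree at most $k$.

Let $\sigma_+$ put mass $|b_j|$ on each node with even $j$, and let $\sigma_-$ do the same for odd $j$. Then
$$\sigma_+(1)-\sigma_-(1)=1,\qquad \sigma_+(t^r)=\sigma_-(t^r)\quad(1\le r\le k).$$
Call $(\nu_+,\nu_-)$ a *matched pair* if it is a positive multiple of such a pair $(\sigma_+,\sigma_-)$.

**Lemma A.2.** *For every $k\ge1$, there are matched pairs of each of the following kinds:*

*(a) $\nu_\pm(t)=1$ and $\nu_\pm(1)=1/(1\mp2\delta_k)$;*

*(b) $\nu_\pm(t)=1/2$ and $\nu_\pm(1)=1/2\pm\varepsilon_k$.*

*Proof.* Fix $\alpha\in(0,1)$. In (3), the phase $k\phi+2\arg(1+\alpha e^{-\mathrm i\phi})$ moves continuously from $0$ to $k\pi$. The first points at which it equals $0,\pi,\dots,k\pi$ give nodes $\xi_0<\dots<\xi_k$ with
$$G_\alpha(\xi_j)=(-1)^jW_\alpha(\xi_j).$$
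Put $A=\sum_j|b_j|$ and $B=\sum_j|b_j|(1-\xi_j)/\gamma$. Then
$$\sigma_\pm(1)=\frac{A\pm1}{2},\qquad\sigma_\pm(t)=\frac{A-\gamma B}{2}. \tag{6}$$

For every real $\beta$,
$$G_\beta(0)=\sum_jb_jG_\beta(\xi_j)\le\sum_j|b_j|W_\beta(\xi_j),$$
with equality at $\beta=\alpha$. Thus the quadratic
$$(1+\beta^2)A+2\beta B-(h_k+2\beta h_{k-1}+\beta^2h_{k-2})$$
is nonnegative and vanishes at $\alpha$. Its derivative also vanishes there. These two conditions give
$$A+\alpha B=h_k+\alpha h_{k-1},\qquad \alpha A+B=h_{k-1}+\alpha h_{k-2}. \tag{7}$$
This system has a unique solution because $\alpha<1$.

For (a), take $\alpha=\rho$. The solution of (7) is $A=1/(2\delta_k)$ and $B=\rho^{k-1}$. By (6),
$$\sigma_\pm(1)=\frac{1\pm2\delta_k}{4\delta_k},\qquad\sigma_\pm(t)=\frac{1-4\delta_k^2}{4\delta_k}.$$
Divide both measures by the latter number.

For (b) with $k\ge2$, take $\alpha$ from Definition 5.1. It is positive because $H$ has positive entries. The eigenvector equations give $h_{k-1}(1/\alpha-\alpha)=h_k-h_{k-2}>0$, so $\alpha<1$. The solution of (7) is $A=\Lambda$ and $B=0$. Divide both measures by $\Lambda$.

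For (b) with $k=1$, use the nodes $\xi_0=(1+\gamma)/(1+2\gamma)$ and $\xi_1=1+\gamma$, with masses $1/(2\xi_0)$ and $1/(2\xi_1)$. ∎

**Lemma A.3.** *Fix a matched pair, and let $f_\pm(y)=\nu_\pm\big(e^{-\lambda t}(\lambda t)^y/y!\big)$. For all sufficiently small $\lambda>0$:*

*(a) $|\log(f_+(y)/f_-(y))|=O(\lambda^{k+1-y})$ for $1\le y\le k$;*

*(b) if $k$ is odd, then $f_+(y)\le f_-(y)$ for every $y>k$.*

*Proof.* For (a), expand $e^{-\lambda t}$ through degree $k-y$. The matching moments cancel, leaving $f_+(y)-f_-(y)=O(\lambda^{k+1})$. Both $f_+(y)$ and $f_-(y)$ are $\Theta(\lambda^y)$.

For (b), let $g(t)=t^{y-1}e^{-\lambda t}$. The mean value theorem for divided differences gives some $\xi\in J$ with
$$\sum_jb_j\xi_jg(\xi_j)=(-1)^k\Big(\prod_j\xi_j\Big)\frac{g^{(k)}(\xi)}{k!}.$$
The left side is a positive multiple of $f_+(y)-f_-(y)$.

Write $(n)_r$ for the falling factorial. Since $y-1\ge k$, we have $(y-1)_{k-r}\le(y-1)_k$ for $0\le r\le k$. Leibniz's rule and $\xi\le2$ now give
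$$g^{(k)}(\xi)\ge e^{-\lambda\xi}(y-1)_k\,\xi^{y-1-k}\big(2-(1+2\lambda)^k\big).$$
This is positive for all $y>k$ once $(1+2\lambda)^k<2$. ∎

### A.4 Lower bounds

**Proof of Theorem 4.3.** We may assume $m\ge\log N$, since raising $m$ to this value preserves all hypotheses. Fix $\gamma'<\gamma$. Take the pair of Lemma A.2(a) for $\gamma'$, and write $\delta=\delta_k(\gamma')$. By continuity in $\gamma'$, it suffices to prove the lower bound $\delta-o(1)$. Put
$$\lambda=\frac{2m}{N},\qquad\omega=\lambda+\frac{N\lambda^{k+1}}{K}.$$
The hypothesis on $m$, together with $K\le N$, gives $\omega\to0$.

**First Step: a random instance.** Fix $K$ values. Assign them types $s_v\in\{+,-,*\}$ uniformly at random, subject to the counts
$$K_+=\lfloor(\tfrac12-\delta)K\rfloor,\qquad K_*=\lceil\sqrt\omega\,K\rceil,\qquad K_-=K-K_+-K_* .$$
Let $\nu_*=2\nu_+$. This rare third type is used only in Case 1 below.

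The number $Z=\sum_v\nu_{s_v}(1)$ does not depend on $s$, and equals $(1+o(1))K$. Given $s$, draw $N$ independent pairs $(x_i,u_i)$ with
$$\Pr[x_i=v,\ u_i\in\cdot\,]=\nu_{s_v}(\cdot)/Z .$$
Set $t_i=Nu_i/\sum_ju_j$.

We have $\mathbb E[u_i\mid s]=(K+K_*)/Z\to1$ and $|u_i-1|\le\gamma'$. So all $t_i$ lie in $J$ with probability $1-o(1)$. The expected population mass of the plus values tends to $1/2$.

Generate a Poisson number of draws with mean $\lambda\sum_iu_i$, and run the algorithm on the first $m$. There are at least $m$ draws with probability $1-o(1)$, and otherwise we use an arbitrary output. The two exceptional events change the average error by only $o(1)$. Given the instance, the counts $Y_i$ in the Poisson sample are independent Poisson variables with means $\lambda u_i$.

**Second Step: the posterior.** Let $\mathcal F$ consist of the whole Poisson sample and the algorithm's randomness. Given $s$, a seen individual contributes the factor $f_{s_{x_i}}(Y_i)/Z$ to the likelihood, where $f_*=2f_+$. An unseen individual contributes $\sum_vf_{s_v}(0)/Z$, which does not depend on $s$. The order of the draws carries no further information.

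Define
$$L_v=\prod_{i:\,x_i=v,\ Y_i\ge1}\frac{f_+(Y_i)}{f_-(Y_i)} .$$
Exchanging the types of $v$ and $v'$ gives
$$\Pr[s_v=+,\,s_{v'}=-\mid\mathcal F]=\frac{L_v}{L_{v'}}\Pr[s_v=-,\,s_{v'}=+\mid\mathcal F]. \tag{8}$$

For $1\le y\le k+1$, we have $\Pr[x_i=v,\,Y_i\ge y\mid s]=O(\lambda^y/K)$. Hence
$$D_v=\sum_{i:\,x_i=v,\ 1\le Y_i\le k}\lambda^{k+1-Y_i}$$
satisfies $\mathbb E[D_v\mid s]=O(N\lambda^{k+1}/K)$. The same bound holds for the probability that some holder of $v$ is drawn more than $k$ times.

If no holder is, Lemma A.3(a) gives $|\log L_v|\le CD_v$ for a constant $C$. Fix $\eta>0$, and let implied constants depend on it. By Markov's inequality,
$$\Pr\big[|\log L_v|>\eta\big]=O(N\lambda^{k+1}/K)=o(1). \tag{9}$$

**Third Step: typical plus values receive too little mass.** Let
$$V=\{v:s_v=+,\ L_v\le e^\eta\}.$$
Let $O$ be any $\mathcal F$-measurable output, and put $\pi=\Pr[O\in V]$. An output outside the $K$ fixed values has no type. By (8) and (9),
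$$
\begin{aligned}
K_-\pi&=\sum_{v'}\Pr[O\in V,\ s_{v'}=-]\\
&\le\sum_{v'}\Pr[L_{v'}<e^{-\eta}]+e^{2\eta}\sum_{v'}\Pr[s_O=-,\ s_{v'}=+]\\
&\le o(K)+e^{2\eta}K_+(1-\pi).
\end{aligned}
$$
Since $K_++K_-=(1-o(1))K$, it follows that
$$\Pr[O\in V]\le e^{2\eta}\big(\tfrac12-\delta\big)+o(1). \tag{10}$$

**Fourth Step: learners.** We have $\mathbb E\sum_vp(v)^2=O(1/K+1/N)=O(1/K)$. By Cauchy–Schwarz and (9),
$$\mathbb E\sum_vp(v)\,\mathbf 1\{L_v>e^\eta\}\le\sqrt{O(1/K)\cdot o(K)}=o(1).$$
Thus $\mathbb E\,p(V)\to1/2$. Apply (10) with $O$ drawn from the learner's output $\hat p$. This gives
$$\mathbb E\,d_{TV}(\hat p,p)\ge\mathbb E\big[p(V)-\hat p(V)\big]\ge\tfrac12-e^{2\eta}\big(\tfrac12-\delta\big)-o(1).$$
Letting $\eta\to0$ proves the claim for learners.

**Fifth Step: correctors.** Testing the output law on the set of plus values shows that the worst-case error is at least $\frac12-\Pr[s_O=+]-o(1)$. By (10), it suffices to prove, for each fixed $\eta>0$, that
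$$\Pr[s_O=+,\ L_O>e^\eta]\to0. \tag{11}$$
When $k$ is odd, Lemma A.3 gives $\log L_v\le CD_v$ for every sample.

*Case 1: $k=1$.* Let $\Phi_v$ be the number of distinct holders of $v$ that were seen. Then $D_v\le\lambda\Phi_v$. So $L_v>e^\eta$ implies $\Phi_v>r$, where $r=\eta/(C\lambda)$.

Since $\mathbb E\,\Phi_v=O(N\lambda/K)$, Markov's inequality gives $\Pr[\Phi_v>r/2]=O(\omega)$. Exchanging a plus type with a $*$ type gives
$$\Pr[s_v=+,\,s_{v'}=*\mid\mathcal F]=2^{\Phi_{v'}-\Phi_v}\Pr[s_v=*,\,s_{v'}=+\mid\mathcal F]\le2^{\Phi_{v'}-\Phi_v}.$$
Take $v=O$, sum over $v'$, and split according to whether $\Phi_{v'}>r/2$. We obtain
$$K_*\Pr[s_O=+,\ \Phi_O>r]\le K\big(O(\omega)+2^{-r/2}\big)=O(\omega K).$$
The probability is therefore $O(\sqrt\omega)$, which proves (11).

*Case 2: $k$ is odd and $\lambda\log K\to0$.* Given $s$, the variable $D_v/\lambda$ is a sum of independent terms in $[0,1]$. Using $e^w\le1+2w$ on this interval,
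$$\Pr[D_v>\eta/C\mid s]\le\exp\Big(-\frac{\eta/C-2\,\mathbb E[D_v\mid s]}{\lambda}\Big)=o(1/K).$$
A union bound over $v$ proves (11).

*Case 3: $N\lambda^{k+1}\to0$.* A union bound in (9) proves (11). ∎

**Proof of Corollary 4.4 and the complexity in Proposition 4.5.** If $m\ge c\,m_k(K)$ with $c\ge1$, then $K\Delta_k\le2/c$. So the upper bounds follow from Theorem 4.2 and the error bound in Proposition 4.5.

If a claimed lower bound failed, the number of draws would be of smaller order along a subsequence. Theorem 4.3 applies along any such subsequence.

For Corollary 4.4, apply it with $k-1$ in place of $k$. For correctors, use Case 1 when $k=2$ and Case 2 for larger even $k$.

For Proposition 4.5, Case 3 with $k-1$ gives $\Omega(m_k(1))$. Case 2 with $k-2$ gives $\Omega(m_{k-1}(K))$, since $\epsilon<\delta_{k-1}<\delta_{k-2}$.

Each use of Case 2 is valid, because $K\le N/(\log N)^k$ implies $m_j(K)\le N/\log N$ for all $j\le k$. ∎

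**Proof of the lower bound in Theorem 5.2.** Let $m=o(N^{1-1/(k+1)})$, and again assume $m\ge\log N$. Choose $\gamma'<\gamma$ with $\epsilon<\varepsilon_k(\gamma')$.

Repeat the first two steps of the proof of Theorem 4.3 with the pair of Lemma A.2(b) for $\gamma'$. Use only the values $0$ and $1$, with one plus type and one minus type. Now $Z=1$ and $\mathbb E[u_i\mid s]=1$, so the rates lie in $J$ with probability $1-o(1)$.

By the law of large numbers, $\mu$ tends in probability to $1/2+\varepsilon_k(\gamma')$ if $s_1=+$, and to $1/2-\varepsilon_k(\gamma')$ otherwise. An estimator with accuracy $\epsilon$ would therefore identify $s_1$ with probability at least $2/3-o(1)$.

By (8), the posterior odds of $s_1=+$ are $L_1/L_0$. Since $N\lambda^{k+1}\to0$, (9) shows that these odds tend to one in probability. So no rule identifies $s_1$ with probability above $1/2+o(1)$, a contradiction.

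Applying this with $k-1$ in place of $k$, along subsequences as above, gives $\mathrm{Mean}(\epsilon)=\Omega(N^{1-1/k})$ for $\epsilon<\varepsilon_{k-1}$. ∎
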